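\documentclass[12pt]{amsart}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage{enumerate}
\usepackage{geometry}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{condition}[thm]{Condition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{algorithm}[thm]{Algorithm}
\newtheorem{defin}[thm]{Definition}
\theoremstyle{definition}
\newtheorem{expl}[thm]{Example}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}

\title[Rare extrapolation and orbits of infinite length]{Rare extrapolation can give the simultaneous projection method an orbit of infinite length}
\author{Claude}
\date{Autonomous unpublished manuscript}

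\begin{abstract}
The steps of the extrapolated block-iterative method for cutters are known to be square summable. We determine when more can be said in the case of orthogonal projections, with fixed weights, onto finitely many closed convex subsets of a Euclidean space which have a common point. Suppose that the relaxation parameter stays in a compact subset of $(0,2)$, except at the iterations in a set $S$, where it may be as large as $\gamma$ times Pierra's extrapolation factor, $0<\gamma<2$. We prove that all orbits of all such problems have finite length if and only if either $S$ is finite, or $\gamma<1$ and the number of elements of $S$ in $[k,2^k]$ is bounded in $k$. In every other case square summability cannot be improved: whenever $\omega\geq0$ and $\omega(t)/t^2\to\infty$ as $t\to0$, there are two compact convex subsets of $\R^3$ and an orbit for which $\sum_k\omega(\|x^{k+1}-x^k\|)=\infty$. Along the way we show that, for a convex function with a $1$-Lipschitz gradient on a Euclidean space, bounded orbits of gradient descent have finite length for step sizes in any compact subset of $(0,2)$.
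\end{abstract}

\maketitle

\section{Introduction}\label{sec:Intro}

\subsection{Background:}
Let $C_1,\ldots,C_m$ be closed convex subsets of $\R^d$ whose intersection $F$ is nonempty, and let $P_1,\ldots,P_m$ be the orthogonal projections onto them. The simultaneous projection method looks for a point of $F$ by means of the iteration
\begin{equation}\label{eq:iteration}
x^{k+1}=x^k+\lambda_k\big(T_w(x^k)-x^k\big),\qquad T_w:=\sum_{i=1}^m w(i)P_i,
\end{equation}
where the weights $w(i)$ are positive and add up to $1$. Classically, the relaxation parameters $\lambda_k$ stay in a compact subset of $(0,2)$. Pierra \cite{Pierra} used instead the factor
\[
L(x^k)=\frac{\sum_{i=1}^m w(i)\|P_i(x^k)-x^k\|^2}{\|T_w(x^k)-x^k\|^2},
\]
which is at least $1$ and can be arbitrarily large. Such extrapolated steps are often very effective in practice; see \cite{BCK,CCCDH,Combettes}.

Censor, Reem and Zaknoon \cite{CRZ} study a more general scheme, with cutters in place of projections, with dynamic weights, and with $\lambda_k\in[\tau_1,(2-\tau_2)L(x^k)]$ for some $\tau_1,\tau_2\in(0,1]$. They prove two convergence theorems for continuous cutters in finite dimension. The first \cite[Theorem 4.15]{CRZ} assumes that $F$ has an interior point. Under this assumption Fej\'er monotonicity alone forces the orbit to have \emph{finite length}, that is, $\sum_k\|x^{k+1}-x^k\|<\infty$ (see \cite[Proposition 5.10]{BC} and its proof). The second \cite[Theorem 4.16]{CRZ} needs no interior point, and it rests on the weaker estimate
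\begin{equation}\label{eq:square}
\sum_{k=0}^\infty\|x^{k+1}-x^k\|^2<\infty
\end{equation}
of \cite[Proposition 4.13]{CRZ}. We ask how far \eqref{eq:square} can be improved. The scheme in \cite{CRZ} lets the user decide at each iteration whether to extrapolate and by how much, and the answer should depend on these decisions.

Two extreme cases are understood. If the weights are fixed and $\lambda_k\leq1$ for all $k$, then \eqref{eq:iteration} is gradient descent with short steps. B\"ohm and Daniilidis \cite{BD}, and Gupta, Balakrishnan and Ramdas \cite{GBR}, showed that gradient descent with short steps is self-contracted, and so its bounded orbits have finite length by the theory developed in \cite{DDDL,LMV,MP}. This argument does not cover the whole classical range, because overrelaxed orbits need not be self-contracted (Remark \ref{rem:GD}). At the other extreme, if $m=2$, $x^0\in C_1$ and $\lambda_k=L(x^k)$ for all $k$, then \eqref{eq:iteration} is the method of alternating projections. For sequential projections, G\"unt\"urk and Thao \cite{GT} proved that all positive powers of the step lengths are summable when the sets are innately regular subspaces. Bauschke and Tung \cite{BT} extended this to polyhedral cones, and showed that the conclusion can fail already for a line and a convex set in the plane.

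We are not aware of results on the length of the orbit between these extremes. One might expect that the zigzagging caused by extrapolation is cured if the extrapolated steps are damped, or if they are separated by long runs of ordinary steps. We show that this is almost never so.

\subsection{Contribution:}
We consider orthogonal projections and fixed weights in finite dimension. Let $\tau\in(0,1]$, $\gamma\in(0,2)$ and $S\subseteq\N\cup\{0\}$. We require that $\lambda_k\in[\tau,2-\tau]$, except that for $k\in S$ the parameter may go up to $\gamma L(x^k)$. Everything is decided by the following condition:
\begin{equation}\label{eq:criterion}
S\text{ is finite},\qquad\text{or}\qquad \gamma<1\ \text{ and }\ \sup_{k\in\N}\big|S\cap[k,2^k]\big|<\infty .
\end{equation}

Our main result is a family of examples (Theorem \ref{thm:Example}). If \eqref{eq:criterion} fails, then the square in \eqref{eq:square} cannot be replaced by any nonnegative function $\omega$ for which $\omega(t)/t^2\to\infty$ as $t\to0$. Two compact convex sets in $\R^3$ with equal weights suffice, the parameters outside $S$ can be prescribed, and $\lambda_k=\gamma L(x^k)$ on $S$. Thus Pierra's step ($\gamma=1$) can produce an infinite length along any infinite set of iterations, however sparse. The same is true of an arbitrarily small fixed fraction of his step taken only at the iterations $2^{2^n}$.

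The examples cover exactly the right range: if \eqref{eq:criterion} holds, then every orbit of every problem has finite length (Theorem \ref{thm:Finite}). Hence there is no intermediate regime in which an exponent between $1$ and $2$ is guaranteed but finite length is not. To the best of our knowledge, Theorem \ref{thm:Finite} is new even for $S=\emptyset$ when overrelaxation is allowed. That case follows from a statement about gradient descent for arbitrary smooth convex functions (Proposition \ref{prop:GD}).

\subsection{Paper layout:}
Section \ref{sec:Prelim} fixes the notation and quotes the facts that we use. Section \ref{sec:Aux} contains results on gradient steps, followed by the two geometric ingredients of the examples. In Section \ref{sec:Main} we state the algorithm and prove the two theorems. Section \ref{sec:Conclusion} discusses their scope.

\section{Preliminaries}\label{sec:Prelim}

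We write $B[x,\rho]$ for the closed ball with center $x$ and radius $\rho$, and $|A|$ for the cardinality of a set $A$. The sets $C_i\subseteq\R^d$, their intersection $F\neq\emptyset$ and the operator $T_w$ are as in Section \ref{sec:Intro}. Define the \emph{residual} $r$ and the function $f$ by
\[
r(x):=\Big(\sum_{i=1}^m w(i)\dist(x,C_i)^2\Big)^{1/2},\qquad f(x):=\tfrac12 r(x)^2 .
\]
Both are convex, since the distance functions are convex and nonnegative. The gradient $\nabla f(x)=x-T_w(x)$ is $1$-Lipschitz, and $\|\nabla f(x)\|\leq r(x)$. Outside $F$ we have $\nabla r=\nabla f/r$, and so the convexity of $r$ gives
\begin{equation}\label{eq:convex-r}
\langle\nabla f(x),x-z\rangle\geq r(x)\big(r(x)-r(z)\big),\qquad x,z\in\R^d
\end{equation}
(both sides vanish if $x\in F$). Taking $z\in F$, we see that $\nabla f(x)\neq0$ outside $F$. The extrapolation factor is
\[
L(x):=\frac{r(x)^2}{\|\nabla f(x)\|^2}\geq1\quad\text{if }x\notin F,\qquad L(x):=1\quad\text{if }x\in F.
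\]
The step \eqref{eq:iteration} with $\lambda_k=\gamma L(x^k)$ is therefore Polyak's relaxed subgradient step \cite{Polyak} for the function $r$.

Every convex function $f$ with a $1$-Lipschitz gradient satisfies
\begin{equation}\label{eq:smooth}
\tfrac12\|\nabla f(y)-\nabla f(x)\|^2\leq f(y)-f(x)-\langle\nabla f(x),y-x\rangle\leq\tfrac12\|y-x\|^2
\end{equation}
for all $x$ and $y$; see \cite[Theorem 2.1.5]{Nesterov}.

A finite or infinite sequence $\{y^n\}$ is \emph{self-contracted} if $\|y^{j}-y^l\|\leq\|y^i-y^l\|$ whenever $i\leq j\leq l$. It is enough to check that
\begin{equation}\label{eq:sc}
\|y^{n+1}-y^l\|\leq\|y^n-y^l\|\qquad\text{whenever }l\geq n+2,
\end{equation}
because the case $l=n+1$ is trivial. We use the following theorem from \cite{DDDL} (see also \cite{LMV}, and \cite{BD} for the formulation with sequences): there is a constant $c_d$, depending only on $d$, such that every bounded self-contracted sequence in $\R^d$ satisfies
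\begin{equation}\label{eq:rectifiable}
\sum_n\|y^{n+1}-y^n\|\leq c_d\,\diam\{y^n\}.
\end{equation}

\section{Results on gradient steps and on mirror-symmetric sets}\label{sec:Aux}

We begin with a form of the usual Fej\'er inequality which applies to all points of small residual.

\begin{lem}\label{lem:Fejer}
Let $\tau_2\in(0,1]$, $0<\lambda\leq(2-\tau_2)L(x)$ and $x^+:=x-\lambda\nabla f(x)$. Then, for all $z\in\R^d$,
\[
\|x^+-z\|^2\leq\|x-z\|^2-\lambda r(x)\big(\tau_2r(x)-2r(z)\big).
\]
In particular, $\|x^+-z\|\leq\|x-z\|$ if $r(z)\leq\tau_2r(x)/2$.
\end{lem}

\begin{proof}
Expand the square, and use \eqref{eq:convex-r} and $\lambda\|\nabla f(x)\|^2\leq(2-\tau_2)r(x)^2$.
\end{proof}

The next lemma says that gradient descent is self-contracted after a bounded delay, throughout the classical range of step sizes. Its proof compares the iterates with a moving convex combination of earlier points. A device of this kind is used, for a different purpose, in the analysis of the last iterate of subgradient methods \cite{ZG}.

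\begin{lem}\label{lem:Delay}
Let $f:\R^d\to\R$ be any convex function with a $1$-Lipschitz gradient, let $\tau\in(0,1]$, and put $K:=2\lceil64/\tau^3\rceil$. Suppose that $j\geq K$ and that $x^{k+1}=x^k-\lambda_k\nabla f(x^k)$ with $\lambda_k\in[\tau,2-\tau]$ for $0\leq k<j$. Then $\|x^1-x^j\|\leq\|x^0-x^j\|$.
\end{lem}

\begin{proof}
Put $n:=K/2$, $f_k:=f(x^k)$, $v_k:=\nabla f(x^k)$ and $G:=\|v_0\|$. The assertion is equivalent to $\langle v_0,x^0-x^j\rangle\geq\lambda_0G^2/2$. By \eqref{eq:smooth},
\[
\langle v_0,x^0-x^j\rangle\geq f_0-f_j+\tfrac12\|v_0-v_j\|^2,
\]
and so it suffices to prove that
\begin{equation}\label{eq:goal}
f_0-f_j+\tfrac12\|v_0-v_j\|^2\geq(1-\tau/2)G^2 .
\end{equation}
We may assume that $f_0-f_j\leq G^2$.

\textbf{Step 1: Decay of the gradients.} The second inequality in \eqref{eq:smooth} gives
\[
f_k-f_{k+1}\geq\tfrac12\lambda_k(2-\lambda_k)\|v_k\|^2\geq\tfrac{\tau}{2}\|v_k\|^2 .
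\]
The first one, applied to $x^k,x^{k+1}$ in both orders, gives $\|v_k-v_{k+1}\|^2\leq\lambda_k\langle v_k-v_{k+1},v_k\rangle$. Since $\lambda_k\leq2$, this implies that $\|v_{k+1}\|\leq\|v_k\|$. Consequently,
\begin{equation}\label{eq:decay}
\|v_k\|\leq G\quad\text{and}\quad\|v_k\|^2\leq\frac{2G^2}{\tau k},\qquad1\leq k\leq j.
\end{equation}

\textbf{Step 2: A nonincreasing quantity.} Put $a_k:=x^k-v_k$ and $h_k:=f_k-\frac12\|v_k\|^2$. In this notation the first inequality in \eqref{eq:smooth} reads
\begin{equation}\label{eq:h}
h_i-h_k\geq\langle v_k,a_i-a_k\rangle,\qquad0\leq i,k\leq j.
\end{equation}
Let $\theta_k:=\tau\lambda_k/2\in[\tau^2/2,1)$. Define $\bar a_0:=a_0$, $\bar h_0:=h_0$ and
\[
\bar a_{k+1}:=(1-\theta_k)\bar a_k+\theta_ka_k,\qquad\bar h_{k+1}:=(1-\theta_k)\bar h_k+\theta_kh_k,
\]
and put $u_k:=\bar a_k-a_k$. Averaging \eqref{eq:h} over $i$ gives $\bar h_k-h_k\geq\langle v_k,u_k\rangle$, and hence
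\begin{equation}\label{eq:hbar}
\bar h_{k+1}-\bar h_k\leq-\theta_k\langle u_k,v_k\rangle .
\end{equation}
Moreover, $\bar a_k-x^k=u_k-v_k$ and $\bar a_{k+1}-x^{k+1}=(1-\theta_k)u_k+(\lambda_k-1)v_k$. Omitting the index $k$ on the right-hand side, and using $|\lambda-1|\leq1$ and $\lambda(2-\lambda)\geq\theta$, we obtain
\begin{align*}
&\|\bar a_{k+1}-x^{k+1}\|^2-\|\bar a_k-x^k\|^2\\
&\qquad=2\lambda\langle u,v\rangle-\theta(2-\theta)\|u\|^2-2\theta(\lambda-1)\langle u,v\rangle-\lambda(2-\lambda)\|v\|^2\\
&\qquad\leq2\lambda\langle u,v\rangle-\theta\big(\|u\|-\|v\|\big)^2\leq2\lambda\langle u,v\rangle .
\end{align*}
Together with \eqref{eq:hbar}, this shows that $\bar h_k+\frac\tau4\|\bar a_k-x^k\|^2$ is nonincreasing. Therefore
\begin{equation}\label{eq:upper}
\bar h_j\leq f_0-\Big(\frac12-\frac\tau4\Big)G^2 .
\end{equation}

\textbf{Step 3: Conclusion.} The number $\bar h_j$ is a convex combination of $h_0,\ldots,h_{j-1}$, and $h_k\geq f_j-\frac12\|v_k\|^2$. Since $j\geq2n$, the total weight of the indices smaller than $n$ is
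\[
\prod_{k=n}^{j-1}(1-\theta_k)\leq\exp(-n\tau^2/2)\leq\frac2{n\tau^2}.
\]
Thus \eqref{eq:decay} and $n\geq64/\tau^3$ yield
\[
\bar h_j\geq f_j-\frac{G^2}{n\tau^2}-\frac{G^2}{n\tau}\geq f_j-\frac{\tau}{32}G^2,\qquad\|v_j\|\leq\frac{G}{\sqrt{n\tau}}\leq\frac\tau8G .
\]
By \eqref{eq:upper} and the inequality $\frac12\|v_0-v_j\|^2\geq\frac12G^2-G\|v_j\|$, the left-hand side of \eqref{eq:goal} is at least $(1-\frac\tau4-\frac\tau{32}-\frac\tau8)G^2$. This proves \eqref{eq:goal}.
\end{proof}

\begin{prop}\label{prop:GD}
Let $f$, $\tau$ and $K$ be as in Lemma \ref{lem:Delay}, and put $c(d,\tau):=(2K+1)c_d+K$. If $x^{k+1}=x^k-\lambda_k\nabla f(x^k)$ with $\lambda_k\in[\tau,2-\tau]$ for $0\leq k<N$, then
\[
\sum_{k=0}^{N-1}\|x^{k+1}-x^k\|\leq c(d,\tau)\,\diam\{x^0,\ldots,x^N\}.
\]
\end{prop}

\begin{proof}
Denote the diameter by $\Delta$. Let $M\in\{K,K+1\}$ and $0\leq i<M$, and consider the points $y^n:=x^{i+nM}$ with $i+nM\leq N$. If $l\geq n+2$, then by Lemma \ref{lem:Delay} none of the $M$ steps from $y^n$ to $y^{n+1}$ increases the distance to $y^l$. Hence \eqref{eq:sc} holds. Applying \eqref{eq:rectifiable} and summing over $i$, we get
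\[
\sum_{k=0}^{N-M}\|x^{k+M}-x^k\|\leq Mc_d\Delta .
\]
For $k\leq N-K-1$ we now use
\[
\|x^{k+1}-x^k\|\leq\|x^{k+K+1}-x^k\|+\|x^{k+K+1}-x^{k+1}\|.
\]
At most $K$ steps remain, and each has length at most $\Delta$.
\end{proof}

\begin{rem}\label{rem:GD}
Let $f(x)=x^2/2$ on $\R$, $x^0=1$ and $\lambda_k=2-\tau$. Then $x^k=(\tau-1)^k$ for $k\geq1$. For $\tau<1/2$ we have $|x^1-x^2|>|x^0-x^2|$, so some delay is needed in Lemma \ref{lem:Delay}. The ratio of the length of this orbit to its diameter is $1/\tau$, so the constant in Proposition \ref{prop:GD} must depend on $\tau$.
\end{rem}

We turn to the ingredients of the examples. Let $\e:=(1,0)\in\R^2$. For a nonconstant affine function $\ell:\R^2\to\R$ and for $\beta\in\R$, put
\[
R_{\ell,\beta}(p):=p-\beta\frac{\ell(p)}{\|\nabla\ell\|^2}\nabla\ell,\qquad\mu_\ell:=\frac{\|\nabla\ell\|^2}{1+\|\nabla\ell\|^2}.
\]
Thus $R_{\ell,\beta}$ is a relaxed projection onto the line $\{\ell=0\}$, and
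\begin{equation}\label{eq:R}
\ell(R_{\ell,\beta}(p))=(1-\beta)\ell(p),\qquad R_{\ell,\beta}\circ R_{\ell,\beta'}=R_{\ell,\beta+\beta'-\beta\beta'} .
\end{equation}
Multiplying $\ell$ by a small $\varepsilon>0$ does not change $R_{\ell,\beta}$, but it makes $\mu_\ell$ of order $\varepsilon^2$.

\begin{defin}\label{def:Active}
Let $\cL$ be a family of nonconstant affine functions on $\R^2$, and let $\ell\in\cL$. The point $u:=R_{\ell,\mu_\ell}(p)$ is called the \emph{$\ell$-foot} of $p$. We say that $\ell$ is \emph{active at $p$ in $\cL$} if $\ell(p)>0$ and $\ell'(u)\leq\ell(u)$ for all $\ell'\in\cL$.
\end{defin}

If $\ell$ is active at $p$, then its value $\ell(u)=(1-\mu_\ell)\ell(p)$ at the foot is positive.

\begin{lem}\label{lem:Lift}
Suppose that the members of $\cL$ are all nonpositive at some common point. Let
\begin{equation}\label{eq:sets}
\begin{aligned}
C_1&:=\{(p,z)\in\R^2\times\R\mid \ell(p)\leq z\text{ for all }\ell\in\cL\},\\
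C_2&:=\{(p,z)\in\R^2\times\R\mid \ell(p)\leq -z\text{ for all }\ell\in\cL\},
\end{aligned}
\end{equation}
and $w(1)=w(2)=1/2$. These sets are closed and convex, and they intersect. If $\ell$ is active at $p$ in $\cL$ and $x:=(p,0)$, then $L(x)=1/\mu_\ell$ and
\[
x+\lambda(T_w(x)-x)=\big(R_{\ell,\lambda\mu_\ell}(p),0\big)\qquad\text{for all }\lambda\in\R.
\]
\end{lem}

\begin{proof}
The first assertion is clear. Let $u$ be the $\ell$-foot of $p$. The projection of $x$ onto the half-space $\{(p',z)\mid\ell(p')\leq z\}$ is
\[
(p,0)-\frac{\ell(p)}{1+\|\nabla\ell\|^2}(\nabla\ell,-1)=(u,\ell(u)).
\]
This half-space contains $C_1$, and $(u,\ell(u))\in C_1$ because $\ell$ is active. Hence $P_1(x)=(u,\ell(u))$. By symmetry $P_2(x)=(u,-\ell(u))$, and so $T_w(x)=(u,0)$. Both formulas follow, since $p-u=\ell(u)\nabla\ell$.
\end{proof}

So, in the plane of symmetry, a step with $\lambda=\gamma L(x)$ acts as $R_{\ell,\gamma}$ whatever the size of $\nabla\ell$, while a step with $\lambda\leq2$ hardly moves if $\nabla\ell$ is small. The next lemma describes the familiar zigzag in a thin wedge, together with a third function which ends it.

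\begin{lem}\label{lem:Zigzag}
Let $\gamma\in(0,2)$, $b\in\R^2$ and $\rho,\delta>0$. There are a family $\cM$ of three affine functions, an integer $n\geq1$, functions $g_0,\ldots,g_n\in\cM$ and points $q_0=b,q_1,\ldots,q_n\in B[b,2\rho]$ such that:
\begin{enumerate}[(i)]
\item $\nabla g_n$ is a positive multiple of $\e$, and all $g\in\cM$ satisfy $\|\nabla g\|\leq1$ and $\langle\nabla g,\e\rangle\geq\langle\nabla g_n,\e\rangle$;
\item $g_i(q_i)>\max\{0,g(q_i)\}$ for all $0\leq i\leq n$ and all $g\in\cM\setminus\{g_i\}$;
\item $q_{i+1}=R_{g_i,\gamma}(q_i)$ for $0\leq i<n$, and $\dist(q_n,\{g_n=0\})\leq2\rho$;
\item $\|q_{i+1}-q_i\|<\delta$ for $0\leq i<n$, and $\sum_{i=0}^{n-1}\|q_{i+1}-q_i\|^2>\gamma\rho^2/4$.
\end{enumerate}
\end{lem}

\begin{proof}
By a translation and a dilation, under which we keep the gradients unchanged, we may assume that $\rho=1$ and choose $b$ as we please. Take $0<\psi<\min\{1,\delta/2\}$ and put
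\[
\psi':=\arctan\big((1-\gamma)\tan\psi\big),\quad\theta:=\frac{\psi+\psi'}2,\quad\varphi:=\frac{\psi-\psi'}2,\quad\kappa:=\frac{\cos\psi}{\cos\psi'}.
\]
Then $|\psi'|<\psi$, both $\theta$ and $\varphi$ lie in $(0,\psi)$, and $\kappa^2=1-\gamma(2-\gamma)\sin^2\psi\in(0,1)$. Define
\[
g^\pm(t,y):=t\sin\theta\pm y\cos\theta,\qquad q_i:=\kappa^i\big(\cos\varphi,(-1)^i\sin\varphi\big).
\]
We have $g^+(q_0)=\sin\psi$, $g^-(q_0)=\sin\psi'<\sin\psi$ and $g^+(q_1)=\kappa\sin\psi'=(1-\gamma)\sin\psi$. The components of $q_0$ and $q_1$ along the direction $(\cos\theta,-\sin\theta)$ of the line $\{g^+=0\}$ are $\cos\psi$ and $\kappa\cos\psi'$, which are equal. Hence $q_1=R_{g^+,\gamma}(q_0)$. By symmetry and homogeneity the same happens at every $q_i$, with $g^+$ for even $i$ and $g^-$ for odd $i$. The value of this function at $q_i$ is $\kappa^i\sin\psi$, and $\|q_{i+1}-q_i\|=\gamma\kappa^i\sin\psi<\delta$.

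The numbers $\zeta_i:=\kappa^i\sin\psi/(1+\kappa^i\cos\varphi)$ decrease strictly to $0$. Choose $n\geq1$ with $\kappa^{2n}\leq1/2$ and $\zeta_{n-1}<\sin\theta$, and choose $\zeta\in(\zeta_n,\zeta_{n-1})$. Put $g_n(t,y):=\zeta(1+t)$ and $\cM:=\{g^+,g^-,g_n\}$. For $i<n$ let $g_i:=g^+$ if $i$ is even and $g_i:=g^-$ if $i$ is odd. The choice of $\zeta$ gives (i) and (ii). The distance from $q_n$ to the line $\{t=-1\}$ is at most $2$, which completes (iii). Finally,
\[
\sum_{i=0}^{n-1}\|q_{i+1}-q_i\|^2=\gamma^2\sin^2\psi\,\frac{1-\kappa^{2n}}{1-\kappa^2}=\frac{\gamma(1-\kappa^{2n})}{2-\gamma}>\frac\gamma4 .\qedhere
\]
\end{proof}

\section{The algorithm, the examples and the finite length theorem}\label{sec:Main}

\begin{algorithm}\label{alg}
\textbf{(Simultaneous projections with extrapolation on $S$).}

\noindent\textbf{Input:} Closed convex sets $C_1,\ldots,C_m\subseteq\R^d$ with a nonempty intersection $F$, fixed positive weights $w(i)$ with sum $1$, a point $x^0\in\R^d$, numbers $\tau\in(0,1]$ and $\gamma\in(0,2)$, and a set $S\subseteq\N\cup\{0\}$.

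\noindent\textbf{Iterative step:} Put $x^{k+1}:=x^k+\lambda_k(T_w(x^k)-x^k)$, where
\[
\lambda_k\in[\tau,2-\tau]\ \text{ if }k\notin S,\qquad\lambda_k\in\big[\tau,\max\{2-\tau,\gamma L(x^k)\}\big]\ \text{ if }k\in S.
\]
\end{algorithm}

\begin{rem}\label{rem:Instance}
Since $L\geq1$, this is an instance of \cite[Algorithm 4.1]{CRZ} with $\tau_1=\tau$ and $\tau_2=\min\{\tau,2-\gamma\}$. Fixed positive weights satisfy the intermittency hypothesis of \cite[Theorem 4.16]{CRZ}, and so every orbit converges to a point of $F$. Lemma \ref{lem:Fejer} applies to every step, and $\tau_2=\tau$ when $\gamma<1$.
\end{rem}

\begin{condition}\label{cond}
Either $S$ is finite, or $\gamma<1$ and $\sup_{k\in\N}|S\cap[k,2^k]|<\infty$.
\end{condition}

\begin{expl}
The set $\{2^{2^n}\mid n\in\N\}$ violates Condition \ref{cond} for every $\gamma$. The set $\{1,2,4,16,65536,\ldots\}$, in which each element $s$ is followed by $2^s$, satisfies it for $\gamma<1$ and violates it for $\gamma\geq1$. In general, the condition allows only $O(\log^*k)$ extrapolated steps among the first $k$ steps, where $\log^*$ is the iterated logarithm.
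\end{expl}

The exponential in Condition \ref{cond} has a simple origin. If the slopes in Lemma \ref{lem:Lift} are of order $\varepsilon$, then the ordinary steps are negligible for about $\varepsilon^{-2}$ iterations. When $\gamma\geq1$, one step can reach a region where $\varepsilon$ is as small as we wish. When $\gamma<1$, reaching it takes about $\log(1/\varepsilon)$ iterations. The zigzag must be performed between these two times.

\begin{lem}\label{lem:Windows}
Suppose that $\sup_{k\in\N}|S\cap[k,2^k]|=\infty$, and let $n\in\N$ and $c>0$. For $s\in S$, let $s^+$ be the $n$-th element of $S$ after $s$. Then $s^+\leq\exp(cs)$ for infinitely many $s\in S$.
\end{lem}

\begin{proof}
Otherwise, for all large $s\in S$ we have $s^+>\exp(cs)\geq s^2$, and hence $(s^+)^+>\exp(cs^2)>2^s$. Then $|S\cap[s,2^s]|\leq2n$ for all large $s\in S$, and so these cardinalities are bounded over all $s\in S$. Every nonempty set $S\cap[k,2^k]$ is contained in $[s,2^s]$, where $s$ is its least element. This contradicts the assumption.
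\end{proof}

From here through Proposition \ref{prop:Extend} we assume that Condition \ref{cond} fails; in particular, $S$ is infinite. We fix numbers $\lambda_k\in[\tau,2-\tau]$ for $k\notin S$, and a function $\omega:[0,\infty)\to[0,\infty)$ with $\omega(t)/t^2\to\infty$ as $t\to0^+$. In view of Lemma \ref{lem:Lift} we put
\[
\beta_k(\ell):=\gamma\ \text{ if }k\in S,\qquad\beta_k(\ell):=\lambda_k\mu_\ell\ \text{ if }k\notin S .
\]

\begin{defin}\label{def:Partial}
A \emph{partial orbit} consists of a finite family $\cL$ of affine functions on $\R^2$ satisfying $0<\|\nabla\ell\|^2\leq\gamma/4$, an integer $T\geq0$, points $p^0,\ldots,p^T$, and functions $\ell^0,\ldots,\ell^{T-1},\ell^*\in\cL$, such that:
\begin{enumerate}[(A)]
\item for $0\leq k<T$, the function $\ell^k$ is active at $p^k$ in $\cL$, and $p^{k+1}=R_{\ell^k,\beta_k(\ell^k)}(p^k)$;
\item $\nabla\ell^*$ is a positive multiple of $\e$, $\ell^*(p^T)>0$, and all $\ell\in\cL\setminus\{\ell^*\}$ satisfy $\ell(p^T)<\ell^*(p^T)$ and $\langle\nabla\ell,\e\rangle\geq\langle\nabla\ell^*,\e\rangle$.
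\end{enumerate}
\end{defin}

Every partial orbit has a \emph{free continuation}: for $k\geq T$, as long as $\ell^*(p^k)>0$, put $\ell^k:=\ell^*$ and $p^{k+1}:=R_{\ell^*,\beta_k(\ell^*)}(p^k)$. These points, and the $\ell^*$-feet of those at which $\ell^*>0$, lie on the ray $\{p^T-t\e\mid t\geq0\}$. By (B), all the other members of $\cL$ are smaller than $\ell^*$ on this ray, so (A) continues to hold. Note that $\mu_{\ell^*}\leq\gamma/4$, and hence $0<\beta_k(\ell^*)<1$ for $k\notin S$. We define the \emph{target} $b$ of the partial orbit as follows.
\begin{itemize}
\item If $\gamma\geq1$, then by \eqref{eq:R} the free continuation ends at $b:=p^{s+1}$, where $s$ is the least element of $S$ with $s\geq T$.
\item If $\gamma<1$, then it never ends, and $\beta_k(\ell^*)\geq\tau\mu_{\ell^*}$ for all $k$. Hence there are $A,c>0$ such that
\begin{equation}\label{eq:geometric}
0<\ell^*(p^k)\leq A\exp(-ck),\qquad k\geq T,
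\end{equation}
and $p^k$ converges to the zero $b$ of $\ell^*$ on the ray.
\end{itemize}
In both cases,
\begin{equation}\label{eq:target}
\ell^*(b)\leq0,\quad\ \ell(b)<0\ \text{ for }\ell\in\cL\setminus\{\ell^*\},\quad\ \|b-p^T\|\leq2\dist(p^T,\{\ell^*=0\}).
\end{equation}

\begin{prop}\label{prop:Extend}
Let a partial orbit with target $b$ be given, and let $\rho_0>0$. Then there is a partial orbit with a family $\cL'\supseteq\cL$, a terminal time $T'>T$ and a target $b'$, which has the same $p^0,\ldots,p^T$ and $\ell^0,\ldots,\ell^{T-1}$, and which satisfies
\[
\|b'-b\|\leq9\rho_0,\qquad\sum_{k\in S,\ T\leq k<T'}\omega(\|p^{k+1}-p^k\|)\geq1 .
\]
\end{prop}

\begin{proof}
By \eqref{eq:target} there is $\rho\in(0,\rho_0]$ such that all the members of $\cL\setminus\{\ell^*\}$ are negative on $B[b,3\rho]$. Choose $\delta>0$ such that $\omega(t)\geq4t^2/(\gamma\rho^2)$ for $0\leq t<\delta$. Let $\cM$, $n$, $g_i$ and $q_i$ be given by Lemma \ref{lem:Zigzag}. We will take
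\[
\cL':=\cL\cup\{\varepsilon g\mid g\in\cM\}
\]
for a small $\varepsilon>0$, and follow the free continuation up to $p^{s_0+1}$ for some $s_0\in S$ with $s_0\geq T$. Denote the next $n$ elements of $S$ by $s_1<\cdots<s_n$.

\textbf{Step 1: The switching time and the scale.} We claim that there is a sequence of pairs $(s_0,\varepsilon)$ along which
\begin{equation}\label{eq:limits}
\varepsilon\to0,\qquad\varepsilon^2s_n\to0,\qquad p^{s_0+1}\to b,
\end{equation}
and for all but finitely many of which the following hold:
\begin{enumerate}[(a)]
\item $\ell^*(p^{s_0+1})\leq(1-\gamma/2)\,\varepsilon g_0(b)$;
\item $\ell^k$ is active at $p^k$ in $\cL'$ for all $k\leq s_0$.
\end{enumerate}
For any fixed $k$, the requirement in (b) holds for all small $\varepsilon$, because $\ell^k$ is positive at the $\ell^k$-foot of $p^k$.

\emph{Case 1: $\gamma\geq1$.} Let $s_0$ be the least element of $S$ with $s_0\geq T$, and let $\varepsilon\to0$. Then $s_n$ is fixed and $p^{s_0+1}=b$. So \eqref{eq:limits} and (b) hold, and (a) follows from $\ell^*(b)\leq0<g_0(b)$.

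\emph{Case 2: $\gamma<1$.} Since Condition \ref{cond} fails, Lemma \ref{lem:Windows} allows us to let $s_0\to\infty$ through elements of $S$ for which $s_n\leq\exp(cs_0)$, with $c$ from \eqref{eq:geometric}. Define $\varepsilon$ by
\[
\varepsilon g_0(b)=(1-\gamma/2)\,\ell^*(p^{s_0}).
\]
By \eqref{eq:geometric} we have $\varepsilon=O(\exp(-cs_0))$, and \eqref{eq:limits} follows. Property (a) holds because $\ell^*(p^{s_0+1})=(1-\gamma)\ell^*(p^{s_0})$ and $1-\gamma\leq(1-\gamma/2)^2$.

It remains to check (b) for $T\leq k\leq s_0$. The $\ell^*$-foot $u$ of $p^k$ lies between $p^T$ and $b$. It satisfies $\|u-b\|=\ell^*(u)/\|\nabla\ell^*\|$ and
\[
\ell^*(u)=(1-\mu_{\ell^*})\ell^*(p^k)\geq(1-\gamma/4)\,\ell^*(p^{s_0}).
\]
Hence, by Lemma \ref{lem:Zigzag}(i),(ii), every $g\in\cM$ satisfies
\[
\varepsilon g(u)\leq\varepsilon g_0(b)+\varepsilon\|u-b\|\leq\Big(\frac{1-\gamma/2}{1-\gamma/4}+\frac{\varepsilon}{\|\nabla\ell^*\|}\Big)\ell^*(u).
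\]
The factor in parentheses does not depend on $k$, and it is less than $1$ for small $\varepsilon$. This proves the claim.

\textbf{Step 2: Following the zigzag.} For $0\leq i<n$ and $s_i<k\leq s_{i+1}$, put $\ell^k:=\varepsilon g_i$ and $p^{k+1}:=R_{\ell^k,\beta_k(\ell^k)}(p^k)$. Let $u^k$ be the $\ell^k$-foot of $p^k$, and put $T':=s_n+1$.

We have $\mu_{\varepsilon g_i}\leq\varepsilon^2$, and no element of $S$ lies strictly between $s_i$ and $s_{i+1}$. Thus, by \eqref{eq:R}, for small $\varepsilon$ and $s_i<k\leq s_{i+1}$ both $p^k$ and $u^k$ have the form
\begin{equation}\label{eq:drift}
R_{g_i,\beta}(p^{s_i+1})\qquad\text{with }0\leq\beta\leq2\varepsilon^2s_n .
\end{equation}
Also, $p^{s_{i+1}+1}=R_{g_i,\gamma}(p^{s_{i+1}})$. The maps $(\beta,p)\mapsto R_{g_i,\beta}(p)$ are continuous, and $n$ is fixed. Therefore \eqref{eq:limits}, Lemma \ref{lem:Zigzag}(iii) and induction on $i$ show that, along our sequence of pairs,
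\begin{equation}\label{eq:shadow}
\max_{s_i<k\leq s_{i+1}}\big(\|p^k-q_i\|+\|u^k-q_i\|\big)\to0\quad(0\leq i<n),\qquad p^{T'}\to q_n .
\end{equation}
The remaining assertions hold for all pairs which are far enough along the sequence.

\textbf{Step 3: Property (A).} The indices $k\leq s_0$ are covered by (b). Let $s_i<k\leq s_{i+1}$. By \eqref{eq:shadow} and Lemma \ref{lem:Zigzag}(ii), the function $g_i$ is positive at $p^k$ and at $u^k$, and at $u^k$ it exceeds the other members of $\cM$. Since $u^k\in B[b,3\rho]$, the members of $\cL\setminus\{\ell^*\}$ are negative at $u^k$.

It remains to compare $\varepsilon g_i$ with $\ell^*$. All the gradients in $\cM$ have a positive first coordinate, so the first coordinates of $q_0,\ldots,q_n$ decrease strictly. Hence
\begin{equation}\label{eq:old}
\ell^*(q_i)<\ell^*(b)\leq0,\qquad1\leq i\leq n.
\end{equation}
For $i\geq1$ this gives $\ell^*(u^k)<0$. For $i=0$, formula \eqref{eq:drift} shows that the first coordinate of $u^k$ is at most that of $p^{s_0+1}$. So (a) and \eqref{eq:shadow} give
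\[
\ell^*(u^k)\leq\ell^*(p^{s_0+1})\leq(1-\gamma/2)\,\varepsilon g_0(b)<\varepsilon g_0(u^k).
\]
Thus $\ell^k$ is active at $p^k$ in $\cL'$.

\textbf{Step 4: Property (B) and the estimates.} The new gradients have squared norm at most $\varepsilon^2\leq\gamma/4$. We take $\varepsilon g_n$ as the new distinguished function. By \eqref{eq:shadow} and Lemma \ref{lem:Zigzag}(ii), at $p^{T'}$ it is positive and larger than the other two new functions. All the members of $\cL$ are negative there, by \eqref{eq:old} and the choice of $\rho$. The inequalities between the gradients follow from Lemma \ref{lem:Zigzag}(i) and from $\varepsilon\leq\langle\nabla\ell^*,\e\rangle$. So we have a partial orbit.

By \eqref{eq:shadow} and Lemma \ref{lem:Zigzag}, both $\|p^{T'}-b\|$ and $\dist(p^{T'},\{g_n=0\})$ are at most $3\rho$. Hence \eqref{eq:target}, applied to the new partial orbit, gives $\|b'-b\|\leq9\rho$. By \eqref{eq:shadow} and Lemma \ref{lem:Zigzag}(iv), the steps made at the times $s_1,\ldots,s_n$ are shorter than $\delta$, and the sum of their squares exceeds $\gamma\rho^2/4$. By the choice of $\delta$, their contribution to the sum in the statement is at least $1$.
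\end{proof}

The next proposition is needed for the converse. It says that, when $\gamma<1$, the residual can fall abruptly to a new record only if the whole past of the orbit satisfies a linear error bound relative to the new point.

\begin{prop}\label{prop:Drop}
Let $\gamma<1$. There are $\eta,\sigma\in(0,1)$, depending only on $d$, $\gamma$ and $\tau$, with the following property. If $\{x^k\}_{k=0}^\infty$ is generated by Algorithm \ref{alg}, $j\geq1$ and
\begin{equation}\label{eq:drop}
0<r(x^j)\leq\eta\min_{0\leq i<j}r(x^i),
\end{equation}
then $r(x^i)\geq\sigma\|x^i-x^j\|$ for all $0\leq i<j$.
\end{prop}

\begin{proof}
Put
\[
\delta:=\frac{1-\gamma}2,\quad\eta:=\min\Big\{\frac\tau4,\delta\Big\},\quad M:=\frac4{\tau\delta},\quad Q:=5^d,\quad\sigma:=\frac1{4M^{2Q}} .
\]
Write $z:=x^j$, $r_i:=r(x^i)$ and $D_i:=\|x^i-z\|$. For $i<j$ we have $D_i>0$, and $D_{i+1}\leq D_i$ by Lemma \ref{lem:Fejer}. For these $i$ put
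\[
u_i:=\frac{x^i-z}{D_i},\qquad\sigma_i:=\frac{r_i}{D_i},\qquad\underline\sigma_i:=\min_{i\leq k<j}\sigma_k .
\]
We must prove that $\underline\sigma_0\geq\sigma$.

\textbf{Step 1: Segments of small slope would trap the orbit.} We claim that if $l<i<j$ and $\underline\sigma_i\geq M\sigma_l$, then
\begin{equation}\label{eq:trap}
\|x^i-(z+tu_l)\|>(1-\delta)t\qquad\text{for all }t\in(0,D_l].
\end{equation}
Put $z':=z+tu_l$. The convexity of $r$ gives $r(z')\leq r(z)+\sigma_lt$. Suppose that $\|x^k-z'\|\leq(1-\delta)t$ for some $i\leq k<j$. Then $D_k\geq\delta t$, and so
\[
r(z')\leq\eta r_k+\frac{\sigma_kD_k}{M\delta}\leq\frac\tau2r_k .
\]
By Lemma \ref{lem:Fejer}, also $\|x^{k+1}-z'\|\leq(1-\delta)t$. If \eqref{eq:trap} failed, then induction on $k$ would give $t=\|x^j-z'\|\leq(1-\delta)t$, which is impossible. This proves the claim. Taking $t=D_i$ in it, we obtain
\begin{equation}\label{eq:separated}
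l<i<j\ \text{ and }\ \underline\sigma_i\geq M\sigma_l\quad\Longrightarrow\quad\|u_i-u_l\|>\tfrac12 .
\end{equation}

\textbf{Step 2: Small slopes grow only gradually.} We claim that
\begin{equation}\label{eq:gradual}
l<j\ \text{ and }\ \sigma_l\leq\tfrac14\quad\Longrightarrow\quad l+1<j\ \text{ and }\ \underline\sigma_{l+1}<M\sigma_l .
\end{equation}
Put $v:=\nabla f(x^l)$. If $\lambda_l\leq2$, then $\|x^{l+1}-x^l\|\leq2r_l\leq D_l/2$. Otherwise $\lambda_l\leq\gamma L(x^l)$. In that case \eqref{eq:convex-r} gives $\|v\|D_l\geq(1-\eta)r_l^2$, and hence
\[
\|x^{l+1}-x^l\|\leq\frac{\gamma r_l^2}{\|v\|}\leq\frac{1-2\delta}{1-\delta}D_l .
\]
In both cases $\|x^{l+1}-x^l\|\leq(1-\delta)D_l$. Thus $x^{l+1}\neq z$, and \eqref{eq:trap} fails for $i=l+1$ and $t=D_l$. By Step 1 this proves \eqref{eq:gradual}.

\textbf{Step 3: Counting directions.} Suppose that $\underline\sigma_0<\sigma$. Choose $l_0$ with $\sigma_{l_0}=\underline\sigma_0$. As long as $\sigma_{l_p}\leq1/4$, use \eqref{eq:gradual} to choose $l_{p+1}\in(l_p,j)$ with $\sigma_{l_{p+1}}=\underline\sigma_{l_p+1}$. Then
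\[
\sigma_{l_p}=\underline\sigma_{l_p}\qquad\text{and}\qquad\sigma_{l_p}\leq\sigma_{l_{p+1}}<M\sigma_{l_p}.
\]
The process must stop, and it does so at a value larger than $1/4>M^{2Q}\underline\sigma_0$. Therefore each of the $Q+1$ intervals
\[
[M^{2a}\underline\sigma_0,M^{2a+1}\underline\sigma_0),\qquad a=0,1,\ldots,Q,
\]
contains some $\sigma_{l_p}$. Pick one in each interval. By \eqref{eq:separated}, the corresponding $Q+1$ unit vectors $u_{l_p}$ are more than $1/2$ apart. The balls of radius $1/4$ around them are disjoint and lie in $B[0,5/4]$. Comparing volumes gives $Q+1\leq5^d$, a contradiction.
\end{proof}

We can now state and prove the two theorems.

\begin{thm}\label{thm:Example}
Let $\tau\in(0,1]$, $\gamma\in(0,2)$ and $S\subseteq\N\cup\{0\}$, and suppose that Condition \ref{cond} fails. Let numbers $\lambda_k\in[\tau,2-\tau]$ be given for $k\notin S$, and let $\omega:[0,\infty)\to[0,\infty)$ satisfy $\omega(t)/t^2\to\infty$ as $t\to0^+$. Then there are two intersecting compact convex sets $C_1,C_2\subseteq\R^3$ and a point $x^0\in\R^3$ with the following property. The iteration \eqref{eq:iteration}, with $w(1)=w(2)=1/2$, with the given $\lambda_k$ for $k\notin S$, and with $\lambda_k=\gamma L(x^k)$ for $k\in S$, is an instance of Algorithm \ref{alg}, and
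\[
\sum_{k\in S}\omega\big(\|x^{k+1}-x^k\|\big)=\infty .
\]
In particular, the sets and $x^0$ can be chosen so that $\sum_k\|x^{k+1}-x^k\|^p=\infty$ for all $p\in(0,2)$.
\end{thm}

\begin{proof}
Start from the partial orbit with $T=0$, $p^0=(1,0)$ and the single function $\ell^*(t,y)=\frac12\sqrt\gamma\,t$. Apply Proposition \ref{prop:Extend} repeatedly, with $\rho_0=2^{-j}$ at the $j$-th application. We obtain increasing families $\cL_j$, targets $b_j$ which converge to some point $b_\infty$, and infinite sequences $\{p^k\}$ and $\{\ell^k\}$ for which $\sum_{k\in S}\omega(\|p^{k+1}-p^k\|)=\infty$.

Let $\cL:=\bigcup_j\cL_j$. By \eqref{eq:target}, each $\ell\in\cL$ is nonpositive at $b_j$ for all large $j$, and hence at $b_\infty$. Each $\ell^k$ is active at $p^k$ in $\cL_j$ for all large $j$, and hence in $\cL$. Define $C_1$ and $C_2$ by \eqref{eq:sets}, and put $x^0:=(p^0,0)$. Lemma \ref{lem:Lift} and induction show that $x^k=(p^k,0)$ for all $k$. Moreover, $\gamma L(x^k)=\gamma/\mu_{\ell^k}\geq4$, so the parameters used on $S$ are allowed in Algorithm \ref{alg}.

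The orbit is bounded, and so are its projections onto $C_1$ and $C_2$. Intersect both sets with a closed ball which contains these projections and the point $(b_\infty,0)$. This makes the sets compact and does not change the orbit. For the last assertion take $\omega(t):=t^2\log(1+1/t)$ for $t>0$ and $\omega(0):=0$, and recall that the steps tend to $0$.
\end{proof}

\begin{thm}\label{thm:Finite}
Suppose that Condition \ref{cond} holds. Then every sequence generated by Algorithm \ref{alg}, in any finite dimension and for any number of sets, satisfies
\[
\sum_{k=0}^\infty\|x^{k+1}-x^k\|<\infty .
\]
\end{thm}

\begin{proof}
By Remark \ref{rem:Instance} the orbit converges to some $x^*\in F$, and in particular it is bounded. If $S$ is finite, then the assertion follows from Proposition \ref{prop:GD}, applied after the last element of $S$. So let $\gamma<1$ and $N:=\sup_{k\in\N}|S\cap[k,2^k]|<\infty$. We may assume that $r_k:=r(x^k)>0$ for all $k$, since otherwise the orbit is eventually constant. By Lemma \ref{lem:Fejer},
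\begin{equation}\label{eq:energy}
\|x^{k+1}-x^*\|^2\leq\|x^k-x^*\|^2-\tau^2r_k^2 .
\end{equation}
Let $\eta$ and $\sigma$ be as in Proposition \ref{prop:Drop}.

\textbf{Case 1:} \eqref{eq:drop} holds for infinitely many $j$.

Letting $j\to\infty$ in Proposition \ref{prop:Drop}, we get $r_k\geq\sigma\|x^k-x^*\|$ for all $k$. By \eqref{eq:energy} the distances $\|x^k-x^*\|$ decrease geometrically, and so the length is finite.

\textbf{Case 2:} \eqref{eq:drop} holds for finitely many $j$ only.

For all large $j$ we then have $\min_{i\leq j}r_i\geq\eta\min_{i<j}r_i$. Hence there is $c>0$ such that $r_k\geq c\eta^k$ for all $k$. On the other hand, $A:=\sum_kr_k^2$ is finite by \eqref{eq:energy}. Define $a_0:=1$ and $a_{n+1}:=2^{2^{a_n}}$. Choose integers $t_n\in[a_n,2a_n)$ with $r_{t_n}^2\leq A/a_n$, and put $y^n:=x^{t_n}$. The sequence $\{t_n\}$ is strictly increasing.

If $k<t_{n+1}$ and $l\geq n+2$, then
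\[
r_k\geq c\,\eta^{2a_{n+1}}\qquad\text{and}\qquad r(y^l)^2\leq A\,2^{-2^{a_{n+1}}}.
\]
So there is $n_0$ such that $r(y^l)\leq\tau r_k/2$ for all such $k$ and $l$, provided that $n\geq n_0$. Lemma \ref{lem:Fejer} gives
\[
\|x^{k+1}-y^l\|\leq\|x^k-y^l\|,\qquad n\geq n_0,\quad t_n\leq k<t_{n+1},\quad l\geq n+2 .
\]
This has two consequences. First, $\{y^n\}_{n\geq n_0}$ satisfies \eqref{eq:sc}, so by \eqref{eq:rectifiable} the numbers $\rho_n:=\|y^n-y^{n+2}\|$ are summable. Second, for $n\geq n_0$ all the points $x^k$ with $t_n\leq k\leq t_{n+1}$ lie in $B[y^{n+2},\rho_n]$.

The interval $[t_n,t_{n+1}]$ is covered by the three intervals $[k,2^k]$ with $k\in\{a_n,2^{a_n},a_{n+1}\}$. Hence the part of the orbit between $y^n$ and $y^{n+1}$ consists of at most $3N$ steps with indices in $S$, and at most $3N+1$ runs of consecutive steps with indices outside $S$. Applying Proposition \ref{prop:GD} to each run, we obtain
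\[
\sum_{k=t_n}^{t_{n+1}-1}\|x^{k+1}-x^k\|\leq2\rho_n\big(3N+(3N+1)c(d,\tau)\big),\qquad n\geq n_0 .
\]
Summation over $n$ completes the proof.
\end{proof}

\section{Concluding remarks}\label{sec:Conclusion}

Theorems \ref{thm:Example} and \ref{thm:Finite} show how far \eqref{eq:square} can be improved for orthogonal projections with fixed weights in finite dimension. Under Condition \ref{cond} the steps are summable, and without it nothing beyond square summability, in the sense of Theorem \ref{thm:Example}, is guaranteed. The examples also apply to any more general scheme which contains Algorithm \ref{alg}, such as the one in \cite{CRZ}. Theorem \ref{thm:Finite} does not extend to that generality. Dynamic weights include alternating projections, whose orbits can have infinite length without any extrapolation. In infinite-dimensional spaces, averaged projections need not even converge in norm \cite{BMR}.

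Three questions remain open. Our examples start in the plane of symmetry of the two sets, and we do not know whether, for every pair $(\gamma,S)$ which violates Condition \ref{cond}, an infinite length can occur for an open set of starting points. We do not know the analogue of Condition \ref{cond} for sets in $\R^2$. Finally, for fixed $d$ we have located the best constant in Proposition \ref{prop:GD} only between the orders $\tau^{-1}$ and $\tau^{-3}$.

\begin{thebibliography}{99}

\bibitem{BC} H. H. Bauschke and P. L. Combettes, \emph{Convex Analysis and Monotone Operator Theory in Hilbert Spaces}, 2nd ed., Springer, Cham, 2017.

\bibitem{BCK} H. H. Bauschke, P. L. Combettes and S. G. Kruk, \emph{Extrapolation algorithm for affine-convex feasibility problems}, Numer. Algorithms 41 (2006), 239--274.

\bibitem{BMR} H. H. Bauschke, E. Matou\v{s}kov\'a and S. Reich, \emph{Projection and proximal point methods: convergence results and counterexamples}, Nonlinear Anal. 56 (2004), 715--738.

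\bibitem{BT} H. H. Bauschke and T. T. Tung, \emph{The G\"unt\"urk-Thao theorem revisited: polyhedral cones and limiting examples}, arXiv:2601.07002 (2026).

\bibitem{BD} A. B\"ohm and A. Daniilidis, \emph{Ubiquitous algorithms in convex optimization generate self-contracted sequences}, J. Convex Anal. 29 (2022), 119--128.

\bibitem{CCCDH} Y. Censor, W. Chen, P. L. Combettes, R. Davidi and G. T. Herman, \emph{On the effectiveness of projection methods for convex feasibility problems with linear inequality constraints}, Comput. Optim. Appl. 51 (2012), 1065--1088.

\bibitem{CRZ} Y. Censor, D. Reem and M. Zaknoon, \emph{New results related to cutters and to an extrapolated block-iterative method for finding a common fixed point of a collection of them}, arXiv:2410.20448 (2024). Numbering refers to the version dated September 4, 2025.

\bibitem{Combettes} P. L. Combettes, \emph{Convex set theoretic image recovery by extrapolated iterations of parallel subgradient projections}, IEEE Trans. Image Process. 6 (1997), 493--506.

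\bibitem{DDDL} A. Daniilidis, G. David, E. Durand-Cartagena and A. Lemenant, \emph{Rectifiability of self-contracted curves in the Euclidean space and applications}, J. Geom. Anal. 25 (2015), 1211--1239.

\bibitem{GT} C. S. G\"unt\"urk and N. T. Thao, \emph{Unrestricted (random) products of projections in Hilbert space: regularity, absolute convergence of trajectories and statistics of displacements}, Pure Appl. Funct. Anal. 8 (2023), 519--532.

\bibitem{GBR} C. Gupta, S. Balakrishnan and A. Ramdas, \emph{Path length bounds for gradient descent and flow}, J. Mach. Learn. Res. 22 (2021), Paper No. 68.

\bibitem{LMV} M. Longinetti, P. Manselli and A. Venturi, \emph{On steepest descent curves for quasi convex families in $\R^n$}, Math. Nachr. 288 (2015), 420--442.

\bibitem{MP} P. Manselli and C. Pucci, \emph{Maximum length of steepest descent curves for quasi-convex functions}, Geom. Dedicata 38 (1991), 211--227.

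\bibitem{Nesterov} Y. Nesterov, \emph{Introductory Lectures on Convex Optimization: A Basic Course}, Kluwer, Boston, 2004.

\bibitem{Pierra} G. Pierra, \emph{Decomposition through formalization in a product space}, Math. Programming 28 (1984), 96--115.

\bibitem{Polyak} B. T. Polyak, \emph{Minimization of unsmooth functionals}, USSR Comput. Math. Math. Phys. 9 (1969), no. 3, 14--29.

\bibitem{ZG} M. Zamani and F. Glineur, \emph{Exact convergence rate of the last iterate in subgradient methods}, arXiv:2307.11134 (2023).

\end{thebibliography}

\end{document}
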